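# A Complete Separation Criterion for Quasi-Bayesian Networks, and the Failure of d-Separation under Epistemic Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cozman proved that d-separation implies independence, in Walley's sense, in the type-1 extension of a Quasi-Bayesian network. This paper extends that theorem to an exact characterization for a family of extensions running from the type-1 extension to the natural extension. A linear-time graphical test decides whether an irrelevance relation holds for all local credal sets, taking into account which nodes are precise. The test includes d-separation and AD-separation as its extreme cases, and it identifies the graphs on which Cozman's theorem remains true for natural extensions. The paper also answers a question that Cozman posed in 2000: d-separation does not imply independence in the independent natural extension. It fails on a chain of five binary variables with positive probability bounds, and five nodes are necessary.*

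## 1 INTRODUCTION

A Quasi-Bayesian network, now usually called a credal network, attaches convex sets of distributions to the nodes of a directed acyclic graph. The local sets can be combined in several ways, and each combination has its own irrelevance relations. The starting point of this paper is Theorem 1 of Cozman [2]: in the *type-1 extension*, every d-separation is an independence relation in the sense of Walley [13].

Less is known about extensions that are themselves defined through Walley's concepts. For the *natural extension* based on irrelevance, De Bock and de Cooman proved that an asymmetric criterion, AD-separation, is sound [5, 6]. Related asymmetric criteria are due to Vantaggi [12] and Moral [11]. AD-separation ignores which nodes are imprecise, so it misses valid relations even in the example network of [2].

For the *independent natural extension*, Cozman asked whether d-separation is sound [4, Section 5]. He showed that it fails in a smaller, specially constructed extension, and left the largest one open. De Campos and Cozman later gave algorithms for this extension and studied its separation properties [7]. Bronevich and Rozenberg report d-separation results for the type-1 extension and for what they call the main natural extension [1]. No claim about their construction is made here; the question is taken as defined in [4].

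This paper has two contributions. The first is a necessary and sufficient criterion for irrelevance that covers type-1 extensions, natural extensions with any prescribed set of precise nodes, and mixtures of the two kinds of assumption (Section 4). The second is a negative answer to Cozman's question, with a counterexample on the least possible number of nodes (Section 5).

## 2 BACKGROUND MATERIAL

### 2.1 GRAPHICAL MODELS

Let $G$ be a directed acyclic graph on a finite set $V$. Each node $j$ carries a variable $X_j$ with finitely many values. Write $\mathrm{pa}(j)$ for the parents of $j$, and call $\mathrm{pa}(j)\cup\{j\}$ its *family*. The set $\mathrm{nd}(j)$ of nondescendants includes the parents and excludes $j$. Put $N(j)=\mathrm{nd}(j)\setminus\mathrm{pa}(j)$.

The set $\mathrm{an}(D)$ consists of $D$ and its ancestors, and $D$ is *ancestral* if $\mathrm{an}(D)=D$. A *sink* of $D$ is a node of $D$ with no child in $D$. An ancestral set can be obtained from any larger ancestral set by deleting sinks one at a time.

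A *trail* is a sequence of distinct nodes in which consecutive nodes are adjacent. A *collider* is an interior node that receives both of its trail edges. A trail is *active given $C$* if its colliders are in $\mathrm{an}(C)$ and its other nodes are outside $C$. For disjoint sets $I,S,C$, the set $C$ *d-separates* $I$ and $S$ if no active trail joins them.

The *moral graph* of an ancestral set joins any two nodes that lie in the family of one of its members. The *moralization criterion* [10] states that $C$ d-separates $I$ and $S$ if and only if every path from $I$ to $S$ in the moral graph of $\mathrm{an}(I\cup S\cup C)$ meets $C$.

### 2.2 CREDAL SETS

A *credal set* is a nonempty closed convex set of distributions. For a set $K$ of joint distributions and an event $E$, put
$$K(X_S|E)=\{p(X_S|E): p\in K,\ p(E)>0\}.$$
This set is convex when $K$ is. Upper probabilities $\overline p$ and upper expectations $\overline E$ are suprema over such sets.

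**Definition 1** *$X_I$ is irrelevant to $X_S$ given $X_C$ if $K(X_S|x_I,x_C)=K(X_S|x_C)$ whenever the left side is nonempty. Independence is irrelevance in both directions.*

References [5, 6] treat events of probability zero differently. The conventions agree when all probabilities are positive, as they are in every counterexample below.

## 3 EXTENSIONS OF LOCALLY DEFINED NETWORKS

A network assigns a local credal set $L_j(x_{\mathrm{pa}(j)})$ to each node and each value of its parents. A node is *precise* if its local sets are singletons. The network is *positive* if every member of every local set is strictly positive. A *table* for $j$ selects one distribution from each of its local sets.

**Definition 2** *For $Z\subseteq V$, let $P_Z$ be the set of joint distributions $p$ for which there are tables $r_j$, $j\notin Z$, such that, whenever $p(x_{\mathrm{nd}(j)})>0$,*
$$p(X_j|x_{\mathrm{nd}(j)})\in L_j(x_{\mathrm{pa}(j)})\quad(j\in Z),\qquad p(X_j|x_{\mathrm{nd}(j)})=r_j(X_j|x_{\mathrm{pa}(j)})\quad(j\notin Z).\tag{1}$$
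*The $Z$-extension $K_Z$ is the convex hull of $P_Z$.*

The members of $P_\emptyset$ are the Bayesian networks formed from tables, so $K_\emptyset$ is the type-1 extension. At the other end, $K_V$ is the natural extension in which nondescendants are irrelevant to each node given its parents [2, 3]. If every node outside $Z$ is precise, then $K_Z=K_V$. This last situation is the setting of Theorem 2 in [2].

## 4 TYPE-1 AND NATURAL EXTENSIONS

Fix disjoint sets $I,S,C$, with $I$ and $S$ nonempty, and let $W=\mathrm{an}(I\cup S\cup C)$. Delete $C$ from the moral graph of $W$, and call the connected components *blocks*.

A block *owns* a node $j\in W$ if it meets the family of $j$. Families are cliques, so a node has at most one owner. A block $B$ *points to* another block $B'$ if $B'$ owns a node of $Z$ that has an ancestor in $B$.

**Definition 3** *The set $C$ $Z$-separates $I$ from $S$ if there is no sequence of blocks $B_0,\dots,B_k$, $k\ge0$, such that $B_0$ meets $S$, $B_k$ meets $I$, and each block points to the next.*

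Excluding sequences with $k=0$ is ordinary d-separation. Longer sequences matter because the distribution selected at a node of $Z$ may vary with any of its ancestors. Information about the block that owns the node can then carry information about those ancestors.

**Theorem 1** *Fix $G$, $Z$, $I$, $S$ and $C$.*

*(a) If $C$ $Z$-separates $I$ from $S$, then $X_I$ is irrelevant to $X_S$ given $X_C$ in the $Z$-extension of every network on $G$.*

*(b) Otherwise there are $i\in I$ and $s\in S$ with the following property. For every $0<\eta<1/2$, some positive network on $G$, with binary variables and precise outside $Z$, satisfies*
$$\overline p(X_s=1|X_C=0)\le\eta,\qquad \overline p(X_s=1|X_i=1,X_C=0)\ge1-\eta$$
*in $K_Z=K_V$. In this network $X_I$ is not irrelevant to $X_S$ given $X_C$.*

*(Proof in Appendices A.2 and A.3.)*

For $Z=\emptyset$, part (a) is Cozman's theorem. For general $Z$, the theorem lists exactly the irrelevance relations guaranteed in natural extensions whose imprecise nodes lie in $Z$.

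The criterion can be tested in time linear in the size of $G$. To find the blocks, link the members outside $C$ of each family to one such member. Then search from the blocks that meet $S$. Whenever a block is reached, mark its unmarked descendants in $W$, and reach the owner, if any, of each marked node of $Z$.

Theorem 1 determines how far the conclusion of Cozman's theorem extends.

**Corollary 1** *Every d-separation of $G$ is an independence relation in $K_Z$, for all networks on $G$, if and only if no node of $Z$ has an ancestor other than its parents. The same equivalence holds for natural extensions of networks that are precise outside $Z$. (Proof in Appendix A.4.)*

The set $C$ *AD-separates* $I$ from $S$ if every trail from $I$ to $S$ contains either a collider outside $\mathrm{an}(C)$ or a node of $C$ that is a parent of the next node on the trail. AD-separation implies irrelevance in the natural extension [5, Theorem 9]. It is also complete.

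**Corollary 2** *AD-separation coincides with $V$-separation. Hence every irrelevance relation that holds in the natural extensions of all positive networks on $G$ is an AD-separation. (Proof in Appendix A.4.)*

## 5 INDEPENDENT NATURAL EXTENSION

Consider a positive network. Call a set $K$ of joint distributions *Markov* if, for each $j$, it satisfies $K(X_j|x_{\mathrm{pa}(j)})\subseteq L_j(x_{\mathrm{pa}(j)})$ and makes $X_j$ and $X_{N(j)}$ independent given $X_{\mathrm{pa}(j)}$.

Markov sets lie in $K_V$, so their members are uniformly bounded away from zero. On such sets, conditioning commutes with taking closed convex hulls. The closed convex hull of the union of all Markov sets is therefore Markov. This largest Markov set is the *independent natural extension* $K_{\rm ind}$ of [4]. By Theorem 1(a), $K_\emptyset$ is Markov, so
$$K_\emptyset\subseteq K_{\rm ind}\subseteq K_V .$$

**Theorem 2** *There is a positive network with binary variables on the chain $X_1\to X_2\to X_3\to X_4\to X_5$ such that, in $K_{\rm ind}$, $X_1$ is not irrelevant to $(X_3,X_4,X_5)$ given $X_2$.*

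*If $X_3$ and $X_5$ may have more values, then for every $\eta>0$ there are a positive network on this chain and an event $F$, defined by $(X_3,X_4,X_5)$, such that in $K_{\rm ind}$*
$$\overline p(F|X_1=0,X_2=1)\le\eta,\qquad \overline p(F|X_1=1,X_2=1)\ge1-\eta .$$
*(Proof in Appendix A.5.)*

By Theorem 1(a), this same irrelevance relation holds both in the smaller set $K_\emptyset$ and in the larger set $K_V$. Adding judgements of irrelevance to the natural extension can thus destroy a relation that it had.

**Theorem 3** *In a positive network with at most four nodes, every d-separation is an independence relation in $K_{\rm ind}$. (Proof in Appendix A.6.)*

In particular, the four-node chain examined in [4] cannot give a counterexample with any positive local sets.

## 6 EXAMPLES

**Imprecise roots** The network of [2, Section 6] has edges $F\to L$, $F\to D$, $B\to D$ and $D\to H$, and only $F$ and $B$ are imprecise. By Corollary 1, its natural extension satisfies every d-separation. For instance, $H$ is irrelevant to $F$ given $D$, which is not an AD-separation. It follows that $K_V=K_{\rm ind}$ for this network, in agreement with the identical bounds that [2] reports for the two extensions.

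**A sequence of three blocks** Take
$$s\to c_1\to z\leftarrow b\to c_2\to i,\qquad C=\{c_1,z,c_2\}.$$
The blocks are $\{s\}$, $\{b\}$ and $\{i\}$. The first points to the second exactly when $z\in Z$, and the second points to the third exactly when $i\in Z$. No other block points to another. So $X_i$ is guaranteed to be irrelevant to $X_s$ given $X_C$ exactly when at least one of $z,i$ is outside $Z$.

**The binary chain** The network of Theorem 2 is as follows.

| Probability of | parent equal to 0 | parent equal to 1 |
|---|---|---|
| $X_2=1$ | $1/2$ | $[1/20,\ 19/20]$ |
| $X_3=1$ | $1/2$ | $[1/2,\ 10/11]$ |
| $X_4=1$ | $9/10$ | $[9/100,\ 9/10]$ |
| $X_5=1$ | $[1/20,\ 19/20]$ | $[1/20,\ 19/20]$ |

The probability of $X_1=1$ lies in $[1/20,19/20]$. Let $f(X_3,X_4,X_5)$ equal 2 at $(0,1,0)$, 1 at $(1,1,1)$, and 0 elsewhere. In $K_{\rm ind}$,
$$\overline E[f|X_1=0,X_2=1]\le1,\qquad \overline E[f|X_1=1,X_2=1]\ge27/22 .$$

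## 7 CONCLUSION

Cozman's d-separation theorem and the AD-separation theorem are the two extreme cases of one criterion, which is sound and complete for every choice of $Z$. For natural extensions, d-separation is guaranteed exactly when each imprecise node has all of its ancestors as parents.

Imposing independence in place of irrelevance restores d-separation for positive networks with at most four nodes, and fails to restore it with five. An exact criterion for $K_{\rm ind}$ on arbitrary graphs is not obtained here. Theorem 2 shows that such a criterion cannot even contain AD-separation.

## A PROOFS

### A.1 PRELIMINARY LEMMAS

Fix tables $r_j$ for $j\notin Z$. Call a distribution $\kappa$ of $X_j$ *allowed at $x_{\mathrm{pa}(j)}$* if it belongs to $L_j(x_{\mathrm{pa}(j)})$ when $j\in Z$, or equals $r_j(\cdot|x_{\mathrm{pa}(j)})$ when $j\notin Z$. Write $D-j$ for $D\setminus\{j\}$.

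**Lemma 1** *Functions $g_D(x_D)$, indexed by the ancestral sets, are the marginals of a distribution satisfying (1) if and only if $g_\emptyset=1$ and the following holds. For every ancestral $D$, every sink $j$ of $D$ and every $x_{D-j}$, there is an allowed $\kappa$ with*
$$g_D(x_{D-j},\cdot)=g_{D-j}(x_{D-j})\,\kappa(\cdot).\tag{2}$$

*Proof.* Condition (1) is (2) for $D=\mathrm{nd}(j)\cup\{j\}$. In general $\mathrm{pa}(j)\subseteq D-j\subseteq\mathrm{nd}(j)$, so (2) follows from (1) by summing out variables and using convexity. Conversely, (2) shows that the functions are nonnegative and that summing a sink out of $g_D$ gives $g_{D-j}$. They are therefore the marginals of the distribution $g_V$. ∎

The next lemma is a version of the construction used by Geiger and Pearl to prove completeness of d-separation [8]. The symbol $\oplus$ denotes addition modulo 2.

**Lemma 2** *Let $a,b\notin C$ be equal, or joined by a trail that is active given $C$. There are a nonempty set of nodes, called coins, and sets $\pi(j)\subseteq\mathrm{pa}(j)$ with the following property. Suppose that bits satisfy*
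$$x_j=e_j\oplus\bigoplus_{l\in\pi(j)}x_l\quad\text{for all }j,\tag{3}$$
*and that $e_j=0$ unless $j$ is a coin. Then $x_C=0$ if and only if all coins have the same value of $e_j$, and in that case $x_a$ and $x_b$ equal this value.*

*If $b\ne a$ has no parents and a single child $z$, then $b$ is a coin, $z$ is not, and $b\in\pi(z)$.*

*Proof.* If $a=b$, use this node as the only coin and let every $\pi(j)$ be empty. Otherwise choose an active trail with the fewest colliders. From each collider $v$ choose a shortest directed path to $C$, possibly of length zero.

The path from $v$ does not return to the trail. Suppose it first returns at $w$, and replace the trail segment between $v$ and $w$ by this part of the path. The new trail is active, and $v$ is no longer a collider. Only $w$ can have become a new collider. In that case the deleted segment left $w$ by an outgoing edge. By acyclicity it was not directed from $w$ to $v$, so it contained an interior collider. In all cases the number of colliders drops, a contradiction.

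The paths from distinct colliders $v,v'$ are also disjoint. Otherwise, let $w$ be the first node of the path from $v$ that lies on the path from $v'$. Replacing the segment between $v$ and $v'$ by $v\to\cdots\to w\leftarrow\cdots\leftarrow v'$ gives an active trail with fewer colliders.

Let $\pi(j)$ be the parents of $j$ in the union of the trail and these paths. Let the coins be the trail nodes with no incoming trail edge. Every trail node other than a collider copies a coin. Every collider is the sum of the two coins nearest to it on either side, and its path copies this sum to a node of $C$. All other nodes of $C$ equal zero. The claims follow. ∎

### A.2 THEOREM 1(a)

Let $U$ be the union of the blocks reachable, in zero or more steps, from blocks that meet $S$. Let $T=W\setminus(U\cup C)$. Then $S\subseteq U$ and $I\subseteq T$, and no family of a node of $W$ meets both $U$ and $T$. Fix a value $c$ of $X_C$.

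**Claim.** *Let $p\in P_Z$, and let $y=(t,c)$ be a value of $X_{T\cup C}$ with $p(y)>0$. There is $p'\in P_Z$ such that, for every $t'$ with $\overline p(t',c)>0$,*
$$p'(t',c)>0\quad\text{and}\quad p'(X_U|t',c)=p(X_U|y).\tag{4}$$

*The Claim implies (a).* Let $\Gamma$ be the convex hull of all the distributions $p(X_S|t,c)$, with $p$ and $t$ as in the Claim. Let $E$ be an event defined by $X_T$ with $\overline p(E,c)>0$. By total probability, $K_Z(X_S|E,c)\subseteq\Gamma$. By (4), the convex set $K_Z(X_S|E,c)$ contains every generator of $\Gamma$. So it equals $\Gamma$. Apply this to $E=\{X_I=x_I\}$ and to the sure event.

*Partition of $W$.* Let $H$ consist of $U$ and its descendants in $W$. Define
$$A=W\setminus H,\qquad M=\{j\in H:\text{the family of }j\text{ meets }T\},\qquad R=H\setminus M .$$
The set $A$ is ancestral, and $U\subseteq R\subseteq U\cup C$. Families of nodes in $R$ lie in $U\cup C$. Families of nodes in $A\cup M$ miss $U$.

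Each node of $M$ has an ancestor in $U$ and is owned by a block inside $T$. Since that block is not reachable, $M\cap Z=\emptyset$.

Let $r_j$, $j\notin Z$, be the tables of $p$. For $l\in M$ put $\rho_l=r_l(y_l|y_{\mathrm{pa}(l)})$. These numbers are positive, because $p(y)>0$.

Choose tables $s_j$ for all nodes as follows. For $j\in R\setminus Z$, take $s_j=r_j$. For every other $j$, take a table that is positive wherever some table for $j$ is positive. Such a table exists by convexity.

*Construction.* Let $D$ be ancestral and let $x$ be a value of $X_D$. Call $j\in R\cap D$ *tracked* if $x$ agrees with $c$ on all ancestors of $j$ that belong to $C$. This condition does not involve $x_j$. Let $Q$ be the set of tracked nodes, and put $D^*=A\cup\mathrm{an}(Q)$.

An ancestor in $R$ of a tracked node is tracked. Hence $D^*\cap R=Q$ and $D^*\setminus Q\subseteq A\cup M$. Define $x^*$ on $D^*$ to equal $x$ on $Q$ and $y$ elsewhere. It has two properties.

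(i) If $j$ is tracked, then $x^*_{\mathrm{pa}(j)}=x_{\mathrm{pa}(j)}$. Indeed, parents in $U$ are tracked, and both configurations agree with $c$ on parents in $C$.

(ii) If $l\in M\cap D^*$, then $x^*$ agrees with $y$ on the family of $l$. Indeed, a tracked member of this family lies in $C$. It is also an ancestor of a tracked node, because $l$ is. So it has the value given by $c$.

Now define
$$w_D(x)=\frac{p(x^*)}{p(y_A)\prod_{l\in M\cap D^*}\rho_l},\qquad g_D(x)=w_D(x)\prod_{j\in D\setminus Q}s_j(x_j|x_{\mathrm{pa}(j)}).\tag{5}$$

*Verification of (2).* Clearly $g_\emptyset=1$. Let $j$ be a sink of $D$, and fix $x_{D-j}$; this determines $Q$. If $j$ is not tracked, then (2) holds with $\kappa=s_j(\cdot|x_{\mathrm{pa}(j)})$.

If $j$ is tracked, it is a sink of $D^*$. By Lemma 1 and (i),
$$p(x^*)=p(x^*_{D^*-j})\,\kappa(x_j),$$
where $\kappa$ depends only on $x_{D-j}$ and is allowed at $x_{\mathrm{pa}(j)}$. The ancestral set $(D-j)^*=A\cup\mathrm{an}(Q-j)$ is contained in $D^*-j$, and their difference lies in $M$. Delete the nodes of this difference as successive sinks. By Lemma 1 and (ii), each deleted node $l$ contributes the factor $\rho_l$, which cancels in (5). Thus $w_D(x)=w_{D-j}(x_{D-j})\kappa(x_j)$, and (2) follows.

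By Lemma 1, the functions $g_D$ are the marginals of some $p'\in P_Z$, whose tables outside $Z$ are the $s_j$.

*Verification of (4).* Take $D=W$ and $x=(x_U,t',c)$. All nodes of $R$ are tracked, and $x^*$ is the restriction of $(x_U,y)$ to $D^*$. The nodes of $W\setminus D^*$ lie in $M$, so $p(x_U,y)=p(x^*)\prod_{l\in M\setminus D^*}\rho_l$. Therefore
$$p'(x_U,t',c)=p(x_U,y)\cdot\frac{\prod_{j\in A\cup M}s_j(x_j|x_{\mathrm{pa}(j)})}{p(y_A)\prod_{l\in M}\rho_l}.$$
The fraction does not depend on $x_U$. If $\overline p(t',c)>0$, then each $j\in A\cup M$ has some table that is positive at the values prescribed by $(t',c)$, so the fraction is positive. This proves the Claim. ∎

The same proof applies if the tables of a node outside $Z$ are restricted to any convex set. Separate specification is therefore not needed for the type-1 case.

### A.3 THEOREM 1(b)

Choose a shortest sequence $B_0,\dots,B_k$ that violates Definition 3. Its blocks are distinct, only $B_0$ meets $S$, and only $B_k$ meets $I$.

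*Choice of trails.* If $k=0$, the moralization criterion gives an active trail between some $s\in S$ and some $i\in I$. Put $a_0=i$ and apply Lemma 2 in $G$.

Suppose $k\ge1$. For $1\le m\le k$, choose $z_m\in Z$ owned by $B_m$, with an ancestor $a_{m-1}\in B_{m-1}$. For $0\le m\le k$, let $G_m$ be the graph on the nodes owned by $B_m$, keeping the edges that start in $B_m$. These graphs have disjoint node sets. For $m\ge1$, add to $G_m$ a new node $\hat z_m$ whose only edge is $\hat z_m\to z_m$. Auxiliary parents of this kind are used in [9].

The set $B_m$, together with $\hat z_m$ when present, is connected in the moral graph of $G_m$. Every node of $B_m$ has a directed path in $G_m$ to $I\cup S\cup C$: follow such a path in $G$ until it first meets that set. The moralization criterion in $G_m$, given the nodes of $C$ in $G_m$, therefore yields active trails

- between $a_0$ and some $s\in S$ in $G_0$, unless $a_0\in S$, in which case take $s=a_0$;
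- between $\hat z_m$ and $a_m$ in $G_m$, for $0<m<k$;
- between $\hat z_k$ and some $i\in I$ in $G_k$. Put $a_k=i$.

Apply Lemma 2 in each $G_m$. Then delete $\hat z_m$ and let $e_{z_m}$ take over the value of that coin. Put $\pi(j)=\emptyset$ for nodes outside these graphs.

*The network.* Use (3) to define $e_j$ as a function of the family of $j$. Take $0<\delta<\varepsilon=\eta/|V|$. For every value of the parents, let the probability of $e_j=1$ be

- any number in $[\delta,\varepsilon]$, if $j\in\{z_1,\dots,z_k\}$;
- $\varepsilon$, if $j$ is a coin;
- $\delta$, otherwise.

This network is positive, binary, and precise outside $Z$.

*The first bound.* Every $p\in K_Z$ has $p(e_j=1)\le\varepsilon$ for all $j$. If all $e_j$ vanish, so do all $x_j$. Hence $p(X_V=0)\ge1-\eta$, and $p(X_s=1|X_C=0)\le\eta$.

*The second bound.* Form a product $p_\delta$ of local distributions by giving $e_{z_m}=1$ probability $\varepsilon$ when $x_{a_{m-1}}=1$, and probability $\delta$ otherwise. This is a Bayesian network on $G$ with the edges $a_{m-1}\to z_m$ added. These edges create no new ancestor relations, so $p_\delta\in P_Z$.

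Let $p_0$ be the limit as $\delta\to0$, and let $E=\{X_i=1,X_C=0\}$. Consider the configuration with $e_j=1$ exactly at the coins and at $z_1,\dots,z_k$. By Lemma 2 it lies in $E$ and has $x_{a_m}=1$ for all $m$. So it has positive probability, and $p_0(E)>0$.

Now take any configuration in $E$ with positive probability under $p_0$. For $m\ge1$, Lemma 2 gives $e_{z_m}=x_{a_m}$, and the definition of $p_0$ shows that $e_{z_m}=1$ forces $x_{a_{m-1}}=1$. Starting from $x_{a_k}=1$, this gives $x_{a_0}=1$, and then $x_s=1$ by Lemma 2. Thus $p_0(X_s=1|E)=1$. By continuity, $p_\delta(X_s=1|E)\ge1-\eta$ for small $\delta>0$.

Finally, $p_\delta(X_S|E)$ is a mixture of distributions $p_\delta(X_S|x_I,X_C=0)$. If irrelevance held, it would lie in the convex set $K_Z(X_S|X_C=0)$, contradicting the first bound. ∎

### A.4 COROLLARIES 1 AND 2

Suppose that all ancestors of each node of $Z$ are parents. A block containing an ancestor of $z\in Z\cap W$ then owns $z$, so no block points to another. Thus $Z$-separation is d-separation, and Theorem 1(a) applies in both directions.

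Conversely, let $a$ be an ancestor of $z\in Z$ that is not a parent. Then $C=\mathrm{pa}(z)$ d-separates $I=\{z\}$ and $S=\{a\}$, but the block of $a$ points to the block of $z$. Theorem 1(b) completes the proof of Corollary 1.

For Corollary 2, AD-separation implies irrelevance in $K_V$ for positive networks [5, Theorem 9]. It therefore implies $V$-separation, by Theorem 1(b).

Conversely, take a trail that violates AD-separation. Each of its nodes is an end, a collider, or an ancestor of one of these, so the trail lies in $W$. Traverse it from $S$ to $I$. Every node of $C$ on it is then a child of the preceding node.

Let $v,v'$ be successive nodes outside $C$. If they are consecutive on the trail, they share a block. Otherwise the trail reads $v\to c_1\to\cdots\to c_r$, followed by $c_r\to v'$ or by $c_r\leftarrow v'$. The block of $v'$ then owns a descendant of $v$, namely $v'$ or $c_r$. So the block of $v$ equals or points to the block of $v'$. Hence $V$-separation fails. ∎

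### A.5 THEOREM 2

*The network.* Fix $n\ge2$ and $0<\varepsilon<1$. Put $\beta=1-\varepsilon$ and $\Delta=1+(n-1)\varepsilon$. Brackets in exponents denote indicators. The variables $X_3,X_5$ take values in $\{0,\dots,n-1\}$, and the others are binary. For a small $\delta>0$, chosen below, the local sets are as follows.

- The probabilities $p(X_1=1)$ and $p(X_2=1|X_1=1)$ lie in $[\delta,1-\delta]$, and $p(X_2=1|X_1=0)=1/2$.
- $L_3(0)$ contains only the uniform distribution. $L_3(1)$ is the segment from the uniform distribution to $\nu(a)=\varepsilon^{[a=0]}/(n-1+\varepsilon)$.
- The probability $p(X_4=1|X_3=a)$ equals $\beta$ for $a=0$, and lies in $[\varepsilon\beta,\beta]$ for $a\ne0$.
- Each $L_5(x_4)$ consists of the distributions whose masses are all at least $\varepsilon/n$.

Put $\omega_0=n$, and $\omega_a=n-1$ for $a\ne0$. Every $\alpha\in L_3(1)$ satisfies $\omega_a\alpha(a)\le1$. Let $F=\{X_3=X_5,\ X_4=1\}$, and let $f$ equal $\omega_{X_3}$ on $F$ and zero elsewhere. It will be shown that
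$$\overline E[f|X_1=0,X_2=1]\le1,\tag{6}$$
and that some $p^*\in K_{\rm ind}$ has
$$p^*(F|X_1=X_2=1)=\frac\beta\Delta,\qquad E_{p^*}[f|X_1=X_2=1]=\frac{\beta\,(n+(n-1)^2)}{n\Delta}.\tag{7}$$

*Proof of (6).* Let $p\in K_{\rm ind}$. The variable $X_5$ is irrelevant to $(X_1,X_2,X_3)$ given $X_4$. So for each value $h$ of $X_5$ there are $p_h\in K_{\rm ind}$ and $\lambda_h>0$ with
$$p(x_1,x_2,x_3,1,h)=\lambda_h\,p_h(x_1,x_2,x_3,1)\quad\text{for all }x_1,x_2,x_3.\tag{8}$$
Put $\mu_h=\lambda_h\,p_h(X_1=0)/p(X_1=0)$.

Given $X_1=0$, every member of $K_V$ assigns probability $\beta/(2n)$ to $(X_2,X_3,X_4)=(0,0,1)$. Summing (8) over $h$ at $(x_1,x_2,x_3)=(0,0,0)$ therefore gives $\sum_h\mu_h=1$.

Every member also assigns probability $1/2$ to $X_2=1$ given $X_1=0$. Evaluating (8) at $(0,1,h)$ thus gives
$$p(X_3=h,X_4=1,X_5=h\,|\,X_1=0,X_2=1)=\mu_h\,p_h(X_3=h,X_4=1\,|\,X_1=0,X_2=1)\le\frac{\mu_h}{\omega_h}.$$
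Multiplying by $\omega_h$ and summing proves (6).

*A Markov set.* The following recursion follows the treatment of chains in [7]. Let $J_2$ consist of all distributions of $(X_1,X_2)$ that satisfy the local constraints. For $m\ge3$, let $J_m$ consist of the distributions of $(X_1,\dots,X_m)$ whose marginal lies in $J_{m-1}$ and that satisfy
$$p(X_m|x_1,\dots,x_{m-1})\in L_m(x_{m-1}),$$
$$p(X_1,\dots,X_{m-2}|x_{m-1},x_m)\in J_{m-1}(X_1,\dots,X_{m-2}|x_{m-1}).\tag{9}$$
The product of any member of $J_{m-1}$ with any table for $X_m$ belongs to $J_m$. Hence $J_m$ has marginal exactly $J_{m-1}$, and every element of each right-hand side is attained for each conditioning value. It follows that $J_5$ is Markov, so $J_5\subseteq K_{\rm ind}$.

*Auxiliary distributions.* Let $\gamma^\circ$ be the table for $X_4$ that always gives probability $\beta$ to the value 1. For $t>0$, $\alpha\in L_3(1)$ and a table $\gamma$ for $X_4$, define three distributions.

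- $P[t]$ gives $(X_1,X_2)=(1,1)$ probability $t/(t+3)$, and each other pair probability $1/(t+3)$.
- $P[t,\alpha]$ extends $P[t]$ by drawing $X_3$ from $\alpha$ if $(X_1,X_2)=(1,1)$, and uniformly otherwise.
- $P[t,\alpha,\gamma]$ extends $P[t,\alpha]$ by drawing $X_4$ from $\gamma$ if $(X_1,X_2)=(1,1)$, and from $\gamma^\circ$ otherwise.

Bayes' rule gives
$$P[t,\alpha](X_1|x_2,x_3)=P[\,tn\alpha(x_3)\,](X_1|x_2),$$
$$P[t,\alpha,\gamma](X_1,X_2|x_3,x_4)=P\Big[t\,\frac{\gamma(x_4|x_3)}{\gamma^\circ(x_4|x_3)},\ \alpha\Big](X_1,X_2|x_3).$$
Each $P[t]$ lies in $J_2$ for all sufficiently small $\delta$. By the first identity, each $P[t,\alpha]$ then lies in $J_3$ for all sufficiently small $\delta$. By the second, the same holds for $P[t,\alpha,\gamma]$ and $J_4$. Only finitely many of these distributions are used below, so one $\delta$ serves for all.

*Proof of (7).* Define $p^*$ as follows. Its marginal on the first four variables is $P[1,\text{uniform},\gamma^\circ]\in J_4$. If $X_1=X_2=X_4=1$ and $X_3=a$, then $X_5=h$ has probability $\varepsilon^{[a\ne h]}/\Delta$. Otherwise $X_5$ is uniform. All these distributions of $X_5$ lie in the local sets, and (7) is immediate. It remains to check (9) for $m=5$.

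For $x_4=0$, the value of $X_5$ gives no information, so the marginal of $p^*$ itself is a witness. For $x_4=1$ and $x_5=h$, comparison of weights shows that
$$p^*(X_1,X_2,X_3|X_4=1,X_5=h)=P[t,\alpha,\gamma](X_1,X_2,X_3|X_4=1)$$
as soon as
$$t\,\alpha(a)\,\gamma(1|a)=\beta\,\varepsilon^{[a\ne h]}/\Delta\quad\text{for all }a.$$
This equation has the following solutions within the local sets.

- For $h=0$, take $t=n/\Delta$, $\alpha$ uniform, and $\gamma(1|a)=\beta\varepsilon^{[a\ne0]}$.
- For $h\ne0$, take $t=(n-1+\varepsilon)/\Delta$, $\alpha=\nu$, and $\gamma(1|a)=\beta\varepsilon^{[a\notin\{0,h\}]}$.

Hence $p^*\in J_5\subseteq K_{\rm ind}$.

*Choice of parameters.* For $n=2$ and $\varepsilon=1/10$, the expectation in (7) is $27/22$. By (6), the conditional sets for $X_1=0$ and $X_1=1$ differ, so irrelevance fails. The distributions $P[t]$ needed in this case have $t\in\{2/11,\,1,\,20/11,\,182/11\}$. All of them lie in $J_2$ for $\delta=1/20$, which gives the network of Section 6.

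For general $n$, (6) implies $\overline p(F|X_1=0,X_2=1)\le1/(n-1)$. Take $\varepsilon=n^{-2}$ and let $n$ grow. Then $\beta/\Delta\to1$, which proves the second assertion. ∎

### A.6 THEOREM 3

Write $K=K_{\rm ind}$. Two ways of producing members of $K$ are needed. The first is a form of the removal of barren nodes; compare [7].

**Lemma 3** *(a) If $A$ is ancestral, $p\in K$, and the $s_j$ are tables, then $p(x_A)\prod_{j\notin A}s_j(x_j|x_{\mathrm{pa}(j)})$ belongs to $K$.*

*(b) If $p\in K_V$ and $p(X_{N(j)}|x_j,x_{\mathrm{pa}(j)})\in K_\emptyset(X_{N(j)}|x_{\mathrm{pa}(j)})$ for all $j$ and $x$, then $p\in K$.*

*Proof.* (a) It suffices to show that, for fixed $A$, the set of all these products is Markov. For $j\notin A$, each product has conditional distribution $s_j$ given $X_{\mathrm{nd}(j)}$. It thus makes $X_j$ stochastically independent of $X_{N(j)}$ given the parents. For $j\in A$, the marginal on $\mathrm{nd}(j)\cup\{j\}$ is
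$$p(x_{A\cap\mathrm{nd}(j)},x_j)\prod_{l\in\mathrm{nd}(j)\setminus A}s_l(x_l|x_{\mathrm{pa}(l)}).$$
These tables do not involve $x_j$ and are chosen freely of $p$. The local constraint and both irrelevance relations at $j$ are therefore inherited from $K$.

(b) Adjoining $p$ to $K_\emptyset$ changes none of the conditional sets that occur in the definition of a Markov set. ∎

Let $C$ d-separate $I$ and $S$. Let $U$ now be the union of the blocks that meet $S$, and put $T=W\setminus(U\cup C)\supseteq I$. Let $R$ be the set of nodes owned by the blocks in $U$, and put $A=\mathrm{an}(R)$. Families of nodes in $R$ miss $T$, and families of nodes in $W\setminus R$ miss $U$.

Fix $p\in K$ and a value $y=(t,c)$ of $X_{T\cup C}$. As in Appendix A.2, irrelevance follows once there is $p'\in K$ satisfying (4). Independence then follows from the symmetry of d-separation.

*Reduction to $A$.* Let $D$ be ancestral with $A\subseteq D\subseteq W$, and let $j\notin A$ be a sink of $D$. Then $U\subseteq N(j)$. Since $X_j$ is irrelevant to $X_{N(j)}$ given its parents, some $\tilde p\in K$ has
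$$\tilde p(X_{N(j)}|y_{\mathrm{pa}(j)})=p(X_{N(j)}|y_j,y_{\mathrm{pa}(j)}).$$
Further conditioning gives $\tilde p(X_U|y_{(D-j)\setminus U})=p(X_U|y_{D\setminus U})$. Repeating this step from $W$ down to $A$ yields $\tilde p\in K$ with
$$\tilde p(X_U|y_{A\setminus U})=p(X_U|y).\tag{10}$$

*Case 1: $A\cap T=\emptyset$.* Extend the marginal of $\tilde p$ on $A$ by arbitrary tables, using Lemma 3(a). The tables of nodes in $W\setminus A$ do not involve $U$, and $A\setminus U\subseteq C$. So (10) gives (4).

*Case 2: $A\cap T\ne\emptyset$.* Take a directed path from some $u\in T$ to $R$. Let $a$ be its first node in $R$, and let $v$ precede $a$. Then $v\in C\setminus R$. The nodes $u,v$ are distinct and outside $R$, so $|R|\le2$.

The set $A\setminus R$ is ancestral. This is clear if $R=\{a\}$. If $|R|=2$, then $V=A=\{u,v\}\cup R$ and $u\to v$. A node of $U$ has all its children in $R$. A node of $R\cap C$ is $a$ or a child of $a$, so it is a descendant of both $u$ and $v$. Thus no node of $R$ is a parent of $u$ or $v$.

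Put $q=\tilde p(X_R|y_{A\setminus R})$. Suppose first that $R$ is a single node or two adjacent nodes. By Lemma 1, $q$ is then a product of tables for the nodes of $R$, with their parents outside $R$ fixed at $c$. Complete these tables to some $p'\in P_\emptyset\subseteq K$. Only the tables of $R$ involve $U$ in the marginal of $p'$ on $W$, so (10) gives (4).

In the remaining case, $R=U=\{a,d\}$ with $a$ and $d$ nonadjacent. Then $\mathrm{pa}(a)=\{v\}$ and $\mathrm{pa}(d)\subseteq\{v\}$. By Lemma 1, $q(X_a|x_d)$ and $q(X_d|x_a)$ lie in the local sets determined by $c$. By convexity, so does $q(X_d)$. Choose tables $s_u,s_v,s_a,s_d$, taking $s_d=q(X_d)$ if $d$ has no parent. Define
$$p'(x)=s_u(x_u)\,s_v(x_v|x_u)\cdot\begin{cases}q(x_a,x_d)&\text{if }x_v=c_v,\\ s_a(x_a|x_v)\,s_d(x_d|x_{\mathrm{pa}(d)})&\text{otherwise.}\end{cases}$$
This distribution satisfies (4). If $d$ has no parent, $X_d$ is stochastically independent of $(X_u,X_v)$ under $p'$. In either case $p'\in K_V$. The remaining hypothesis of Lemma 3(b) holds at each node:

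- For $j\in\{u,v\}$, either $N(j)$ is empty, or $N(j)=\{d\}$ and the conditional distribution is $s_d$.
- For $j=a$, the conditional distribution of $(X_u,X_d)$ is $p'(X_u|x_v)$ times a member of the local set of $d$. The case $j=d$ with parent $v$ is symmetric.
- For $j=d$ with no parent, the conditional distribution of $(X_u,X_v,X_a)$ is $s_us_v$ times a table for $a$.

Each of these is the corresponding conditional distribution of a member of $P_\emptyset$. Hence $p'\in K$. ∎
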